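# How Should Selfish Traffic Be Taxed When Taxes Are Costly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge taxes can steer selfish users toward a routing with small total latency $L$, but the users must pay them. If the revenue $T$ is of no concern, marginal cost taxes are optimal. If the goal is to minimize $L+T$, then Cole, Dodis, and Roughgarden showed that, for linear latency functions, it is NP-hard to improve on the guarantee obtained by levying no taxes. They asked whether other ways of weighing latency against taxes admit nontrivial algorithms.

We answer this question for multicommodity networks whose latency functions are polynomials with nonnegative coefficients and degree at most a fixed $p$.

- For *every* continuous, nondecreasing objective $F(L,T)$ that is homogeneous of degree one and has $F(1,0)=1$, the same algorithm is optimal: discount all marginal cost taxes by a common factor, and use the best factor. It reaches the approximation threshold of the problem to within any $\epsilon>0$, and beating this threshold is NP-hard.
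- If a fraction $\theta\in(0,1]$ of the revenue is lost, so that the objective is $L+\theta T$, the threshold is $\bigl(1-\frac{p}{p+1}z^{-1/(z-1)}\bigr)^{-1}$, where $z=\theta(p+1)$. We also find the exact threshold for minimizing latency when $T$ may not exceed a given multiple of the optimal latency.

For single-commodity networks with linear latency functions, we determine the exact worst-case ratio of the best achievable $L+\theta T$ to the optimal latency. Parallel links are the worst case, and a different polynomial-time algorithm comes within any $\epsilon>0$ of this ratio.

# 1 Introduction

## Two Ways to Count Taxes

In selfish routing, each edge of a network has a latency that grows with its load, and each of a continuum of users takes a path that minimizes latency plus tax. Without taxes, the resulting Nash flow can have total latency well above the optimum OPT. The classical remedy [2, 19] is the marginal cost tax, which bills each user for the delay it imposes on others. It induces an optimal flow, and it is the right policy if all revenue finds its way back to the users.

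Cole, Dodis, and Roughgarden [5] studied the opposite case, in which none of it does. With linear latency functions, they found that marginal cost taxes never reduce $L+T$. Other taxes can reduce it by a factor of $4/3$, but it is NP-hard to approximate the best taxes within any smaller factor.

One way of counting therefore recommends the full marginal cost tax, and the other recommends no tax. Many situations lie between them: collection may consume part of the revenue, or the amount collected may be capped. The paper [5] closes by asking for formulations of this kind that admit nontrivial algorithms. It singles out the capped problem, and it also asks about multicommodity networks.

## Between the Extremes

Suppose that half of the revenue is lost, and that one unit of traffic chooses between two edges with latencies $x$ and $b$. For $b\ge1$, the untaxed Nash flow has $L+T/2=1$. If $b=1$, the marginal cost tax lowers this value to $7/8$. If $b=2$, it moves no traffic and raises the value to $3/2$. Thus neither of the two policies is right for all networks. In a large network, one might expect each edge to need its own treatment, and each objective its own algorithm. We ask three questions.

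1. How close to OPT can taxes bring a network once their cost is counted?
2. What is the best guarantee of a polynomial-time algorithm, and how elaborate must its taxes be?
3. Do the answers depend on the number of commodities?

## Our Results

The first three results concern multicommodity networks with polynomial latency functions of degree at most $p$ and nonnegative coefficients.

- **A structure theorem.** Multiply all marginal cost taxes by a common factor $\kappa\in[0,1]$, evaluating them at the flow they induce. As $\kappa$ varies, every network offers a trade-off between $L$ and $T$ at least as good as that of some single congested road with elastic demand and the same OPT (Theorem 3.1). Conversely, the trade-off of each such road is NP-hard to beat, even in networks where its optimal latency can nearly be reached with no revenue (Theorem 4.1).
- **One algorithm for all objectives.** For each continuous, nondecreasing objective $F(L,T)$ that is homogeneous of degree one with $F(1,0)=1$, questions (1) and (2) have the same numerical answer. A search over $\kappa$ attains it to within any $\epsilon>0$ (Theorem 4.2).
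- **Explicit thresholds.** We compute this answer for $L+\theta T$ (Theorem 5.1 and Table 1). It is strictly below the price of anarchy for every $\theta<1$. We do the same for the capped problem (Theorem 5.3).
- **Arbitrary latency functions.** With continuous, nondecreasing latencies, some tax has a Nash flow whose value of $L+\theta T$ is at most the optimal latency for $1+\theta$ times the traffic. This factor is tight (Theorem 5.4).
- **One commodity.** For linear latencies and the objective $L+\theta T$, we answer question (1) exactly and algorithmically (Theorem 6.1). At $\theta=1/2$, the answer is strictly below the multicommodity threshold. We do not prove a matching hardness result for one commodity.

| Objective | Linear | Degree 4 |
|---|---|---|
| $L$ (classical) | 1 | 1 |
| $L+T/10$ | 1.072 | 1.250 |
| $L+T/4$ | 1.143 | 1.487 |
| $L+T/2$ | 1.225 | 1.768 |
| $L+T$ | 1.333 [5] | 2.151 |

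Table 1: Approximation thresholds in multicommodity networks, assuming $P\ne NP$. The last row is the price of anarchy.

## Related Work

The closest work is [5]. Our reduction starts from the disjoint paths problem used there and in [21]. Our structure theorem is modeled on Roughgarden's result [20] that two-link networks determine the price of anarchy, but it concerns a whole trade-off curve. The road with elastic demand is a classical model [23].

Discounted marginal cost taxes are not new. Worst-case bounds on the *latency* under a fixed discount, and under the related notions of altruism and bounded tolls, appear in [3, 4, 8, 17]. Jalota et al. [14] study the same one-parameter family, and search it on a grid, to balance latency against fairness. Our contribution is to control the revenue along this family and to prove that no efficient algorithm has a better guarantee.

Karakostas and Kolliopoulos [15] bound the disutility of taxes that induce an optimal flow. The papers [7, 13] minimize the revenue needed to induce such a flow. Section 6 uses Dial's longest-path taxes [7], and its objective is related to the fairness measures of [1, 6]. Hartline and Roughgarden [12] study lost payments in auctions. Paccagnan and Gairing [18] find approximation thresholds for atomic congestion games in which taxes are costless.

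## Organization

Section 2 gives definitions. Section 3 proves the structure theorem, and Section 4 proves the hardness result and the main theorem. Section 5 evaluates the thresholds. Section 6 treats single-commodity networks. Two technical lemmas are proved in the appendices.

# 2 Preliminaries

## 2.1 The Model

An *instance* consists of a directed graph, commodities $(s_i,t_i)$ with rates $r_i>0$, and nonnegative, continuous, nondecreasing latency functions $\ell_e$. A feasible flow $f$ routes $r_i$ units on $s_i$-$t_i$ paths for each $i$, and puts load $f_e$ on edge $e$. For a fixed integer $p\ge1$, the instance has *degree $p$* if
$$\ell_e(x)=\sum_{j=0}^p a_{ej}x^j,\qquad a_{ej}\ge0 .$$

A *tax* is a vector $\tau\ge0$ on the edges, common to all commodities. We write
$$L(f)=\sum_e f_e\ell_e(f_e),\qquad T(f,\tau)=\sum_e\tau_ef_e,\qquad \Phi(f)=\sum_e\int_0^{f_e}\ell_e(x)\,dx ,$$
and $\mathrm{OPT}=\min_f L(f)$.

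## 2.2 Nash Flows

A feasible flow is a *Nash flow* for $\tau$ if every commodity uses only shortest paths with respect to the lengths $\ell_e(f_e)+\tau_e$. We then call $(f,\tau)$ an *outcome*.

**Proposition 2.1** ([2]) *For a feasible flow $f$, the following are equivalent:*

*(a) $f$ is a Nash flow for $\tau$;*

*(b) $\sum_e(\ell_e(f_e)+\tau_e)(h_e-f_e)\ge0$ for all feasible $h$;*

*(c) $f$ minimizes $\Phi(h)+\sum_e\tau_eh_e$ over feasible $h$.*

Different Nash flows for one tax can have different revenues. Our lower bounds hold for all Nash flows, as do our upper bounds for discounted marginal cost taxes. Theorems 5.4 and 6.1(a) produce a tax together with one of its Nash flows.

## 2.3 Discounted Marginal Cost Taxes

Fix an instance of degree $p$, and put
$$W(f)=L(f)-\Phi(f)=\sum_{j=1}^pW_j(f),\qquad W_j(f)=\frac j{j+1}\sum_ea_{ej}f_e^{j+1}.$$
For $\kappa\in[0,1]$, let $f^\kappa$ minimize the convex function $\Psi_\kappa=\Phi+\kappa W$, and define
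$$\tau^\kappa_e=\kappa f_e^\kappa\,\ell_e'(f_e^\kappa).$$
By strict convexity, $f^\kappa_e$ is unique on every edge with nonconstant latency. We write $L(\kappa)$, $T(\kappa)$, $W(\kappa)$, and $W_j(\kappa)$ for the values at $(f^\kappa,\tau^\kappa)$.

**Proposition 2.2** *In an instance of degree $p$:*

*(a) $f^\kappa$ is a Nash flow for $\tau^\kappa$, and every Nash flow for $\tau^\kappa$ has latency $L(\kappa)$ and revenue $T(\kappa)$;*

*(b) $W(\kappa)\le\frac p{p+1}L(\kappa)$ and $T(\kappa)\le(p+1)\kappa W(\kappa)$;*

*(c) $W(\kappa)$ and $L(\kappa)$ are nonincreasing, $L(1)=\mathrm{OPT}$, and $L(0)\le(p+1)\Phi(f^0)\le(p+1)\mathrm{OPT}$.*

*Proof:* The first-order condition for $f^\kappa$ is condition (b) of Proposition 2.1. By condition (c) and strict convexity, any other Nash flow agrees with $f^\kappa$ on the nonconstant edges. It therefore has the same $W$ and $T$. It also has the same $\Phi+T$, and hence the same $L$. This proves (a).

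Part (b) follows from the definition of $W$ and the identity $T(\kappa)=\kappa\sum_j(j+1)W_j(\kappa)$.

For (c), let $\kappa<\kappa'$. Adding $\Psi_\kappa(f^\kappa)\le\Psi_\kappa(f^{\kappa'})$ to $\Psi_{\kappa'}(f^{\kappa'})\le\Psi_{\kappa'}(f^\kappa)$ gives $W(\kappa')\le W(\kappa)$. Since $L=\Psi_{\kappa'}+(1-\kappa')W$, we also get $L(\kappa')\le L(\kappa)$. The remaining claims hold because $\Psi_1=L$, $\Psi_0=\Phi$, and $\Phi\le L\le(p+1)\Phi$. ■

The taxes $\tau^\kappa$ may be irrational. The following routine lemma is proved in Appendix A.

**Lemma 2.3** *Fix $p$, a rational $\kappa\in[0,1]$, and $\eta>0$. In polynomial time one can estimate $L(\kappa)$ and $T(\kappa)$ to within $\eta\cdot\mathrm{OPT}$, and compute a tax all of whose Nash flows have latency and revenue within $\eta\cdot\mathrm{OPT}$ of these two values.*

## 2.4 Roads

**Definition 2.4** A *road* $R$ of degree $p$ consists of numbers $0\le g\le d$ and $B\ge0$, and a nonincreasing function $q$ on $[g,d]$ with $q(g)\le(p+1)g^p$ and $q(d)=d^p$. For $y\in[g,d]$, let
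$$L_R(y)=y^{p+1}+\int_y^dq(u)\,du+B,\qquad T_R(y)=y\,\bigl(q(y)-y^p\bigr).$$

Here $d$ units of traffic have access to an edge with latency $x^p$. The first $g$ units must use it, while the user at position $u>g$ has a private detour with latency $q(u)$. A tax of $q(y)-y^p$ holds the load at $y$. The constant $B$ accounts for unrelated traffic. Since $q(y)\le(p+1)y^p$, the function $L_R$ is nondecreasing. We set $\mathrm{OPT}_R=L_R(g)$.

# 3 Which Networks Are Hardest to Tax?

## 3.1 Overview

In this section we show that the response of an arbitrary network to discounted taxes is summarized by a road.

**Theorem 3.1** *For every instance of degree $p$, there are a road $R$ of degree $p$ and a continuous, nonincreasing map $x$ from $[0,1]$ onto $[g,d]$ such that:*

*(a) $L(\kappa)=L_R(x(\kappa))$ for all $\kappa$, and in particular $\mathrm{OPT}=\mathrm{OPT}_R$;*

*(b) for every $y\in[g,d]$, the least $\kappa$ with $x(\kappa)=y$ satisfies $T(\kappa)\le(p+1)\kappa W(\kappa)=T_R(y)$.*

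We will let $x(\kappa)$ be the load at which a single edge with latency $x^p$ has the same value of $W$ as the whole network. The price of this edge, counting both latency and tax, is $(1+p\kappa)x(\kappa)^p$. The main point is that this price rises as the load falls, so that it defines a demand curve. This holds even though loads on individual edges can move in either direction, and even though the network mixes terms of different degrees.

## 3.2 The Aggregate Price Is Monotone

Let $m_j(\kappa)=(1+j\kappa)^{(j+1)/j}$.

**Lemma 3.2** *The function $m_p(\kappa)W(\kappa)$ is nondecreasing on $[0,1]$.*

*Proof:* Let $\kappa<\kappa'$, and write $f=f^\kappa$ and $f'=f^{\kappa'}$. Adding the conditions of Proposition 2.1(b) for these two flows gives
$$\sum_e\sum_{j=1}^p a_{ej}\bigl[(1+j\kappa)f_e^j-(1+j\kappa')(f'_e)^j\bigr](f_e-f'_e)\le0.\tag{1}$$

Fix $e$ and $j$. Put $\alpha=(1+j\kappa)^{-1/j}$ and $u=f_e/\alpha$, and define $\alpha'$ and $u'$ in the same way from $\kappa'$ and $f'$. The corresponding term of (1) is $a_{ej}(u^j-u'^j)(\alpha u-\alpha'u')$. Young's inequality gives
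$$u\,(u^j-u'^j)\ \ge\ \frac j{j+1}\bigl(u^{j+1}-u'^{\,j+1}\bigr)\ \ge\ u'(u^j-u'^j).$$
The term is therefore at least $(\alpha-\alpha')\frac j{j+1}a_{ej}(u^{j+1}-u'^{\,j+1})$. We have $u^{j+1}=m_j(\kappa)f_e^{j+1}$ and $\alpha-\alpha'=\int_\kappa^{\kappa'}ds/m_j(s)$. Summing over $e$ and $j$ yields
$$\sum_jW_j(\kappa)\int_\kappa^{\kappa'}\frac{m_j(\kappa)}{m_j(s)}\,ds\ \le\ \sum_jW_j(\kappa')\int_\kappa^{\kappa'}\frac{m_j(\kappa')}{m_j(s)}\,ds.\tag{2}$$

The logarithmic derivative of $m_j$ at $s$ is $(j+1)/(1+js)$, which is nondecreasing in $j$ because $s\le1$. Replacing every $m_j$ by $m_p$ can thus only decrease the left side of (2) and increase the right side. Dividing by $\int_\kappa^{\kappa'}ds/m_p(s)$ completes the proof. ■

Since $W$ is nonincreasing and $m_pW$ is nondecreasing, $W(\kappa)$ is continuous.

## 3.3 Proof of Theorem 3.1

*Proof of Theorem 3.1:* Define $x(\kappa)\ge0$ and $S(\kappa)$ by
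$$W(\kappa)=\frac p{p+1}x(\kappa)^{p+1},\qquad L(\kappa)=x(\kappa)^{p+1}+S(\kappa).$$
Then $x$ is continuous and nonincreasing, and $S\ge0$ by Proposition 2.2(b). Let $g=x(1)$, $d=x(0)$, and $B=S(0)$. For $y\in[g,d]$, let $k(y)$ be the least $\kappa$ with $x(\kappa)=y$, and put
$$q(y)=(1+p\,k(y))\,y^p .$$
The function $k$ is decreasing, and $(1+p\kappa)x(\kappa)^p$ is nondecreasing by Lemma 3.2. Hence $q$ is nonincreasing, and moreover
$$q(y)\ge(1+p\kappa)\,x(\kappa)^p\quad\text{whenever } g\le y<x(\kappa).\tag{3}$$
Since $k(d)=0$ and $k(g)\le1$, we have defined a road $R$. Part (b) follows from Proposition 2.2(b), as $T_R(y)=p\,k(y)\,y^{p+1}$.

For (a), the identity $\Psi_\kappa=L-(1-\kappa)W$ gives
$$\Psi_\kappa(f^{\kappa'})=S(\kappa')+\frac{1+p\kappa}{p+1}\,x(\kappa')^{p+1},$$
and this expression is minimized over $\kappa'$ at $\kappa'=\kappa$. It follows that $S(\kappa)$ depends only on $x(\kappa)$. It also follows that, for $y<y'$,
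$$(1+p\,k(y'))\int_y^{y'}u^p\,du\ \le\ S(k(y))-S(k(y'))\ \le\ (1+p\,k(y))\int_y^{y'}u^p\,du .$$
Sum these inequalities over a partition of $[y,d]$ and let the mesh tend to zero. Since $k$ is monotone, both bounds converge to $\int_y^dq$. Thus $S(k(y))=B+\int_y^dq$, which proves (a). ■

# 4 Can Any Algorithm Do Better?

On a road, a tax must be collected from everyone who stays in order to deter those who leave. It would be cheaper to close the entrances of the users who ought to leave. In this section we build networks in which doing so requires solving an NP-hard problem.

## 4.1 Every Road Is a Barrier

An instance of the problem 2DDP is a directed graph $H$ with distinct vertices $u,u',w,w'$. The question is whether $H$ contains vertex-disjoint $u$-$u'$ and $w$-$w'$ paths. This problem is NP-complete [10]. We may delete the edges leaving $u'$. We may then assume that a $u$-$u'$ path and a $w$-$w'$ path both exist, since otherwise we can substitute a fixed "no" instance with these properties.

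**Theorem 4.1** *Fix a road $R$ of degree $p$ and $\delta>0$. In polynomial time, a 2DDP instance can be transformed into a routing instance of degree $p$ with $0<\mathrm{OPT}\le\mathrm{OPT}_R+\delta$ and the following properties. The number of commodities depends only on $R$ and $\delta$.*

*(i) If the disjoint paths exist, then there is a tax all of whose Nash flows have $T=0$ and $L\le\mathrm{OPT}_R+\delta$.*

*(ii) Given any tax, one can in polynomial time either find the disjoint paths, or conclude that each of its Nash flows satisfies*
$$L\ge L_R(y)-\delta\quad\text{and}\quad T\ge T_R(y)-\delta\qquad\text{for some }y\in[g,d].\tag{4}$$

*Proof:* Let $N$ be a large integer. Constants in $O(\cdot)$ depend only on $R$ and $p$. Put $y_i=g+i(d-g)/N$. Choose rationals $0<x_0<\dots<x_N$ with $|x_i-y_i|\le N^{-2}$, rationals $b_1\ge\dots\ge b_N\ge0$ with $|b_i-q(y_i)|\le1/N$, and a rational $B'\ge0$ within $1/N$ of $B$.

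Take copies $H_1,\dots,H_N$ of $H$, give all their edges zero latency, and merge the $N$ copies of $u'$ into one vertex $v$. Add a vertex $t$, a *main edge* $(v,t)$ with latency $x^p$, and, for each $i$, a *detour* $(w_i,t)$ with constant latency $b_i$. The commodities are as follows.

- (A) There are $x_0$ units from $v$ to $t$.
- (B) For each $i$, there are $x_i-x_{i-1}$ units of *commuters* from $w_i$ to $t$.
- (C) For each $i$, there are $N$ units of *local traffic* from $u_i$ to $v$, and $N$ more from $w_i$ to $w_i'$.
- (D) One unit travels on a separate edge with latency $B'$.

The only edge leaving $v$ is the main edge, and no edge leaves $t$. Local traffic therefore stays in its own copy of $H$, and a commuter uses either its own detour or the main edge. Sending all commuters on their detours gives latency $\mathrm{OPT}_R+O(1/N)$, because $q$ is monotone and the detours contribute a Riemann sum for $\int_g^dq$.

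For (i), put a tax of $b_1+1$ on every edge of every $H_i$ that is not on one of the two disjoint paths, and no tax elsewhere. Local traffic then pays nothing. Every $w_i$-$v$ path is taxed, so all commuters take their detours.

For (ii), find in each $H_i$ a $u_i$-$v$ path $P_i$ and a $w_i$-$w_i'$ path $P_i'$, each with the least possible tax. If some pair is disjoint, we are done. Assume that every pair intersects, and consider a Nash flow with load $x\in[x_0,x_N]$ on the main edge. If $x=x_N$, then (4) holds with $y=d$ for large $N$, since $T_R(d)=0$. Otherwise, choose $k$ with $x_{k-1}\le x<x_k$, and let $y=y_k$.

The detours carry at least $x_N-x_k$ units in all, and detour $i$ carries at most $x_i-x_{i-1}$. As the $b_i$ are nonincreasing,
$$L\ \ge\ x^{p+1}+\sum_{i>k}(x_i-x_{i-1})\,b_i+B'\ \ge\ L_R(y)-O(1/N).$$

If $T\ge d\,q(g)$, then $T\ge T_R(y)$. Suppose instead that $T<d\,q(g)$. Since $x<x_k$, some detour $i\le k$ carries flow. The local traffic in $H_i$ pays at least $N(\tau_{P_i}+\tau_{P_i'})$, so these two paths have tax $O(1/N)$. A commuter can follow $P_i'$ until it first meets $P_i$, follow $P_i$ to $v$, and take the main edge. The Nash condition then implies
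$$b_k\le b_i\le x^p+\tau_{(v,t)}+O(1/N).$$
Hence $T\ge x\,\tau_{(v,t)}\ge T_R(y)-O(1/N)$. Taking $N$ large enough proves the theorem. ■

## 4.2 The Main Theorem

An *objective* is a continuous function $F:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument and satisfies $F(1,0)=1$ and $F(cL,cT)=cF(L,T)$ for $c\ge0$. It need not be convex. Every outcome has $F(L,T)\ge\mathrm{OPT}$. Define
$$\rho_p(F)=\sup_R\ \inf_{y\in[g,d]}\frac{F(L_R(y),T_R(y))}{\mathrm{OPT}_R},$$
where $R$ ranges over roads of degree $p$ with $\mathrm{OPT}_R>0$. Taking $y=g$ shows that $\rho_p(F)\le F(1,p)$.

**Theorem 4.2** *Fix $p$, an objective $F$, and $\epsilon>0$. For multicommodity instances of degree $p$:*

*(a) every instance satisfies $\inf_\kappa F(L(\kappa),T(\kappa))\le\rho_p(F)\cdot\mathrm{OPT}$;*

*(b) a tax all of whose Nash flows satisfy $F(L,T)\le(\rho_p(F)+\epsilon)\,\mathrm{OPT}$ can be computed in polynomial time;*

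*(c) in some instance with $\mathrm{OPT}>0$, every outcome has $F(L,T)\ge(\rho_p(F)-\epsilon)\,\mathrm{OPT}$;*

*(d) unless $P=NP$, no polynomial-time algorithm finds taxes that minimize $F$ to within a factor of $\rho_p(F)-\epsilon$.*

*Proof:* If $\mathrm{OPT}=0$, then zero taxes satisfy (a) and (b) by Proposition 2.2(c). Otherwise, (a) is immediate from Theorem 3.1.

For (b), try every $\kappa\in\{0,1/M,\dots,1\}$ for a large constant $M$, and keep the best. To analyze this search, let $y$ and $\kappa$ be as in Theorem 3.1(b), and round $\kappa$ up to a grid point $\kappa'$. By Proposition 2.2, $L(\kappa')\le L_R(y)$ and
$$T(\kappa')\le(p+1)\Bigl(\kappa+\frac1M\Bigr)W(\kappa)\le T_R(y)+\frac{p(p+1)}M\,\mathrm{OPT}.$$
After division by OPT, all pairs $(L,T)$ involved lie in a bounded set that depends only on $p$. On this set $F$ is uniformly continuous, and it can be evaluated to any fixed accuracy from a finite table. Part (b) now follows from Lemma 2.3.

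For (c) and (d), choose a road whose ratio exceeds $\rho_p(F)-\epsilon/2$, and apply Theorem 4.1. For small $\delta$, monotonicity and uniform continuity show that every outcome satisfying (4) has
$$F(L,T)>(\rho_p(F)-\epsilon)(\mathrm{OPT}_R+\delta).$$
Any "no" instance thus proves (c). On a "yes" instance, property (i) forces a $(\rho_p(F)-\epsilon)$-approximate tax to have a Nash flow that violates (4). Property (ii) then recovers the disjoint paths. ■

# 5 What Are the Thresholds?

## 5.1 Partial Refunds

**Theorem 5.1** *Let $\theta\in(0,1]$ and $z=\theta(p+1)$. For $F=L+\theta T$,*
$$\rho_p(F)=\Bigl(1-\frac p{p+1}\,z^{-1/(z-1)}\Bigr)^{-1},$$
*where $z^{-1/(z-1)}$ means $1/e$ if $z=1$.*

*Proof:* Let
$$A(\kappa)=\exp\int_0^\kappa\frac{ds}{1+(z-1)s},\qquad\text{so that}\quad A(1)=z^{1/(z-1)}.$$

For the upper bound, fix an instance. Let $J=\inf_\kappa\,[L(\kappa)+\theta T(\kappa)]$ and $V(\kappa)=\Psi_\kappa(f^\kappa)$. For $\kappa<\kappa'$, the difference quotient of $V$ lies between $W(\kappa')$ and $W(\kappa)$. Since $W$ is continuous, $V'=W$. The identity $L(\kappa)=V(\kappa)+(1-\kappa)W(\kappa)$ and Proposition 2.2(b) give
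$$J\le V(\kappa)+\bigl(1+(z-1)\kappa\bigr)V'(\kappa).$$
Equivalently, $A(\kappa)(J-V(\kappa))$ is nonincreasing. We have $V(1)=\mathrm{OPT}$ and $V(0)\ge L(0)/(p+1)\ge J/(p+1)$. Therefore
$$A(1)\,(J-\mathrm{OPT})\le\frac p{p+1}\,J .$$
So $J$ is at most the claimed ratio times OPT in every instance. By Theorem 4.2(c), this ratio is an upper bound on $\rho_p(F)$.

For the lower bound, we construct a road on which all loads are equally bad. Define $X$ and $x$ by
$$X(\kappa)=x(\kappa)^{p+1}=\frac1{(1+(z-1)\kappa)\,A(\kappa)} .$$
Then $(1+(z-1)\kappa)X'=-zX$, so $x$ is strictly decreasing. Let $d=1$, $g=x(1)$, $B=0$, and $q(x(\kappa))=(1+p\kappa)x(\kappa)^p$. This is a road, because
$$\frac d{d\kappa}\ln q(x(\kappa))=\frac{p(1-\theta)(1-\kappa)}{(1+p\kappa)(1+(z-1)\kappa)}\ge0 .$$
At load $x(\kappa)$ we have $T_R=p\kappa X$ and $dL_R/d\kappa=\frac p{p+1}(1-\kappa)X'$. Hence
$$\frac d{d\kappa}(L_R+\theta T_R)=\frac p{p+1}\bigl[(1-\kappa)X'+z(X+\kappa X')\bigr]=0 .$$
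Thus $L_R+\theta T_R=1$ at every load, while $\mathrm{OPT}_R=1-\theta pX(1)=1-\frac p{(p+1)A(1)}$. ■

Since $A(1)$ is strictly decreasing in $z$, the threshold is strictly increasing in $\theta$. It tends to 1 as $\theta\to0$, and at $\theta=1$ it equals the price of anarchy [20].

**Remark 5.2** The search over $\kappa$ is necessary. Take one unit of traffic and two edges with latencies $x$ and $1+\kappa$. The tax $\tau^\kappa$ gives $L=1$ and $T=\kappa$, while $\mathrm{OPT}=(1+\kappa)(3-\kappa)/4$. For $\theta=1/2$, every fixed $\kappa$ therefore costs more than $1.30\cdot\mathrm{OPT}$ on some linear instance. The threshold is $2e/(2e-1)\approx1.225$.

## 5.2 A Cap on Taxes

We next consider the problem proposed in [5], with the cap expressed as a multiple of OPT: minimize $L$ subject to $T\le\beta\cdot\mathrm{OPT}$. If $\beta\ge p$, marginal cost taxes are feasible. For $s\in[1,p+1]$, let
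$$\omega(s)=\min_{y\ge0}\,\bigl[y^{p+1}+s(1-y)\bigr]=s-p\Bigl(\frac s{p+1}\Bigr)^{(p+1)/p}.$$
This function is positive, concave, and increasing, with $\omega(p+1)=1$. Hence $(s-1)/\omega(s)$ increases strictly from $0$ to $p$. Let $s_\beta$ be the point at which it equals $\beta$, and put $\lambda_p(\beta)=1/\omega(s_\beta)$. For example,
$$\lambda_1(\beta)=\tfrac13\Bigl(2-\beta+2\sqrt{1-\beta+\beta^2}\Bigr).$$

**Theorem 5.3** *Fix $p$, $\beta\in[0,p)$, and $\epsilon>0$. For multicommodity instances of degree $p$, one can compute in polynomial time a tax all of whose Nash flows have $T\le\beta\cdot\mathrm{OPT}$ and $L\le(\lambda_p(\beta)+\epsilon)\,\mathrm{OPT}$. It is NP-hard to approximate the capped problem within $\lambda_p(\beta)-\epsilon$.*

*Proof:* The latency bound is of a known type [3, 4, 17]; we derive it from Section 3. Let $s=1+p\kappa$ and $x=x(\kappa)$. By Theorem 3.1(a) and (3),
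$$L(\kappa)-\mathrm{OPT}\le x^{p+1}-g^{p+1}-sx^p(x-g)\le(1-\omega(s))\,x^{p+1}\le(1-\omega(s))\,L(\kappa).$$
Hence $L(\kappa)\le\mathrm{OPT}/\omega(s)$, and Proposition 2.2(b) gives $T(\kappa)\le(s-1)\,\mathrm{OPT}/\omega(s)$. If $\beta=0$, levy no taxes. Otherwise, apply Lemma 2.3 with a rational $s$ slightly below $s_\beta$.

For hardness, take $s\in(s_\beta,p+1)$. Consider the road with $d=1$, $g=(s/(p+1))^{1/p}$, $B=0$, $q(y)=s$ for $y<1$, and $q(1)=1$. It has $\mathrm{OPT}_R=\omega(s)$ and $L_R(1)=1$. On $[g,1)$ the revenue $y(s-y^p)$ is decreasing, so it is at least $s-1>\beta\,\omega(s)$.

Apply Theorem 4.1 with a small $\delta$. An outcome that obeys the cap can satisfy (4) only with $y=1$, and it then has $L\ge1-\delta$. A "yes" instance has a solution with $T=0$ and $L\le\omega(s)+\delta$. Choosing $s$ close to $s_\beta$ completes the proof. ■

## 5.3 Arbitrary Latency Functions

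For fixed $\theta>0$, the threshold of Theorem 5.1 is unbounded in $p$. General latency functions still admit a guarantee in the style of Roughgarden and Tardos [22]. As in [9], the taxes are multipliers of capacity constraints.

**Theorem 5.4** *Let $\theta\in(0,1]$. In any instance, if $h$ is feasible for the rates $(1+\theta)r$, then some outcome for the rates $r$ has $L+\theta T\le L(h)$. The factor $1+\theta$ cannot be reduced.*

*Proof:* Minimize $\Phi$ over flows feasible for $r$, subject to $f_e\le h_e$ for all $e$. These constraints are linear, and $h/(1+\theta)$ satisfies them, so they have Lagrange multipliers $\tau\ge0$. The minimizer $f$ is a Nash flow for $\tau$, and $\tau_e>0$ only if $f_e=h_e$. Comparing $f$ with $h/(1+\theta)$ in Proposition 2.1(b) gives
$$(1+\theta)(L+T)\le\sum_e(\ell_e(f_e)+\tau_e)h_e\le L(h)+T,$$
which implies the bound.

For tightness, take one unit of traffic and two edges with latencies $x^p$ and $1$. Every outcome has $L+T\ge1$, and so $L+\theta T\ge\theta$. For $0\le\theta'<\theta$, the optimal latency at rate $1+\theta'$ tends to $\theta'$ as $p\to\infty$. ■

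# 6 Is One Commodity Easier?

## 6.1 Overview

The lower bounds above rely on local traffic that makes certain edges expensive to tax. With one commodity there is more freedom, and a different algorithm can exploit it. In this section we consider the objective $L+\theta T$ with $\theta\in(0,1]$, a single source $s$ and sink $t$, and latencies $\ell_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. We choose units so that the rate is 1.

Let $\mu(\sigma)=\theta+(1-\theta)(2-\sigma)$. For a function $c$ on $[0,2]$, write
$$K_c(\sigma)=\mu(\sigma)\,c(\sigma)+\frac{1-\theta}2\int_0^{2\sigma-2}c(u)\,du\qquad(1\le\sigma\le2).$$
Define $\gamma$ by $\gamma(\sigma)=\sigma$ on $[0,1]$ and $K_\gamma(\sigma)=1$ on $[1,2)$. This determines $\gamma$ successively on $[1,\frac32]$, $[\frac32,\frac74]$, and so on. Put $\Gamma=\int_0^2\gamma$.

**Theorem 6.1** *Fix $\theta\in(0,1]$ and $\epsilon>0$.*

*(a) In every single-commodity instance with linear latency functions, an outcome with $L+\theta T\le(2/\Gamma+\epsilon)\,\mathrm{OPT}$ can be computed in polynomial time.*

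*(b) In some network of parallel links with linear latency functions and $\mathrm{OPT}>0$, every outcome has $L+\theta T\ge(2/\Gamma-\epsilon)\,\mathrm{OPT}$.*

We need two facts about $\gamma$, which are proved in Appendix B.

**Lemma 6.2** *(a) The function $\gamma$ is nondecreasing and concave, and it extends continuously to $[0,2]$.*

*(b) Let $c$ be bounded and measurable, and let $J\ge0$. If $c(\sigma)\ge J\sigma$ on $[0,1]$ and $K_c(\sigma)\ge J$ on $[1,2]$, then $\int_0^2c\ge J\,\Gamma$.*

Both parts of the theorem rest on the following identities, which can be checked edge by edge:
$$L(f)=\tfrac12\Phi(2f),\qquad L\bigl(f-\tfrac12h\bigr)=\sum_e\ell_e(f_e)(f_e-h_e)+\tfrac12\Phi(h).\tag{5}$$

## 6.2 Peeling Longest Paths

For an acyclic flow $f$, let $D(f)$ be the largest latency of an $s$-$t$ path all of whose edges carry flow, with $D(0)=0$.

**Lemma 6.3** (cf. [7]) *Every acyclic unit flow $f$ is a Nash flow for a tax, computable in polynomial time, with $L+T=D(f)$.*

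*Proof:* Let $D_v$ be the length of a longest $s$-$v$ path in the support of $f$. Tax each edge $e=(v,w)$ of the support by $D_w-D_v-\ell_e(f_e)\ge0$, and every other edge by $D(f)$. Paths in the support cost exactly $D(f)$, and no path costs less. ■

The value of this outcome is $(1-\theta)L(f)+\theta D(f)$, which is at most $D(f)$.

*Proof of Theorem 6.1(a):* Compute an acyclic optimal flow $f^*$ by convex quadratic programming [16]. The case $\mathrm{OPT}=0$ is trivial, so scale the latencies to make $\mathrm{OPT}=1$. By (5), $2f^*$ minimizes $\Phi$ at rate 2, so it is a Nash flow at that rate. All paths in its support thus have the same latency, namely $\sum_ef^*_e\ell_e(2f_e^*)\le2$.

Let $1/\delta$ be a large integer. Starting from $f=2f^*$, repeat the following step until no flow remains: choose a longest $s$-$t$ path $P$ in the support of $f$, and remove flow from $P$ until an edge empties or the latency of $P$ falls by $\delta$. If there are $m$ edges, then initially $\sum_ea_ef_e\le2m$. There are therefore at most $m+2m/\delta$ steps.

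Regard the removal as continuous. Let $f(\sigma)$ be the flow when $\sigma$ units remain, and let $c(\sigma)=D(f(\sigma))$. Both are nondecreasing in $\sigma$, and $c\le2$. Within a step, the derivative of $\Phi(f(\sigma))$ is the latency of $P$, which lies in $[c(\sigma)-\delta,\,c(\sigma)]$. Hence
$$\Phi(f(\sigma))\le\int_0^\sigma c,\qquad \int_0^2c\le\Phi(2f^*)+2\delta=2+2\delta.\tag{6}$$

For each multiple $\sigma$ of $\delta$, the algorithm forms the following unit flows and taxes them as in Lemma 6.3.

- If $0<\sigma\le1$, it forms $f(\sigma)/\sigma$. This flow has $D\le c(\sigma)/\sigma$, so its value is at most $c(\sigma)/\sigma$.
- If $1\le\sigma\le2$, it forms $f(\sigma)-\frac12h$, where $h=f(2\sigma-2)$. This flow has $D\le c(\sigma)$. Moreover, $f(\sigma)-h$ is a nonnegative flow of rate $2-\sigma$ in the support of $f(\sigma)$. By (5) and (6), the latency of the candidate is at most $(2-\sigma)c(\sigma)+\frac12\int_0^{2\sigma-2}c$. Its value is therefore at most $K_c(\sigma)$.

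Let $J\le2$ be the best value found. Rounding an arbitrary $\sigma$ down to a multiple of $\delta$ shows that $c(\sigma)\ge J\sigma-2\delta$ on $[0,1]$ and $K_c(\sigma)\ge J-2\delta$ on $[1,2]$. Since $\mu\ge\theta$, Lemma 6.2(b) applies to $c+2\delta/\theta$. Together with (6), it gives $J\,\Gamma\le2+2\delta+4\delta/\theta$. ■

## 6.3 Parallel Links Are the Worst Case

*Proof of Theorem 6.1(b):* By Lemma 6.2(a), there is a concave, strictly increasing, piecewise linear function $c$ on $[0,\infty)$, with finitely many pieces, such that $c(0)=0$ and $|c-\gamma|\le\delta$ on $[0,2]$. Its inverse is convex, so it has the form $\sum_e\max(y-b_e,0)/a_e$ with $a_e>0$ and $b_e\ge0$.

Take parallel links with latencies $a_ex+b_e$. The Nash flow $f(\sigma)$ at rate $\sigma$ has common latency $c(\sigma)$, so the minimum of $\Phi$ at that rate is $\int_0^\sigma c$. By (5),
$$\mathrm{OPT}=\tfrac12\int_0^2c\ \le\ \Gamma/2+\delta .$$

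Consider any outcome, with flow $x$, and choose $\sigma$ so that $c(\sigma)=D(x)$. Then $x\le f(\sigma)$ on every link, so $\sigma\ge1$. All users incur the same cost, which is at least $D(x)$. Therefore
$$L+\theta T\ge(1-\theta)L(x)+\theta c(\sigma).$$
If $\sigma\le2$, then $h=2(f(\sigma)-x)$ is a flow of rate $2\sigma-2$ in the support of $f(\sigma)$. By (5),
$$L(x)=(2-\sigma)c(\sigma)+\tfrac12\Phi(h)\ge(2-\sigma)c(\sigma)+\tfrac12\int_0^{2\sigma-2}c ,$$
and so $L+\theta T\ge K_c(\sigma)$. If $\sigma>2$, then $L+\theta T\ge(1-\theta)\mathrm{OPT}+\theta c(2)=K_c(2)$. Since $K_\gamma=1$ on $[1,2]$, in both cases $L+\theta T\ge1-2\delta$. ■

**Remark 6.4** For $\theta=1/2$, direct calculation gives $\gamma(\frac32)=\frac76$ and $\int_0^{3/2}\gamma=\frac{13}8+2\ln\frac34$. Since $\gamma$ is nondecreasing,
$$2/\Gamma<1.2248<2e/(2e-1).$$
(Numerically, $2/\Gamma\approx1.2205$.) One commodity thus admits a guarantee that is NP-hard to achieve with many.

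# 7 Directions for Further Research

We mention three problems that remain open.

- (Q1) What is the approximation threshold for $L+\theta T$ with one commodity and linear latencies? It is at most $2/\Gamma$. It is at least $1+\theta/3$ unless $P=NP$: in the reduction of [5, Appendix B], "yes" instances admit $L=3/2$ and $T=0$, while "no" instances force $L\ge3/2$ and $L+T\ge2$.
- (Q2) Do parallel links remain the worst single-commodity networks for polynomials of higher degree?
- (Q3) Lemma 3.2 uses the homogeneity of monomials. For which other classes of latency functions is a one-parameter family of taxes optimal for all objectives?

# A Proof of Lemma 2.3

*Proof of Lemma 2.3:* Write $\Lambda$ for any factor bounded by $2^{\mathrm{poly}(n)}$, where $n$ is the input length. If every commodity has a path whose latency is identically zero, then $\mathrm{OPT}=0$ and zero taxes suffice. Otherwise, some commodity $i$ must send at least $r_i/m$ units through one of the at most $m$ edges with a nonzero latency function. Then $\mathrm{OPT}\ge1/\Lambda$.

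Let $\Psi$ be either $\Psi_\kappa$ or $h\mapsto\Phi(h)+\sum_e\tau^\kappa_eh_e$. Both are minimized at $f^\kappa$. The first-order condition, together with $|x^j-y^j|\ge|x-y|^j$ for $x,y\ge0$, shows that every feasible $h$ satisfies
$$\Psi(h)-\Psi(f^\kappa)\ge\sum_e\sum_{j\ge1}\frac{a_{ej}}{j+1}\,|h_e-f^\kappa_e|^{j+1}.\tag{7}$$

The ellipsoid method [11] finds a feasible flow $\hat f$ within $\delta<1$ of the minimum of $\Psi_\kappa$, in time polynomial in $n$ and $\log(1/\delta)$. Set $\hat\tau_e=\kappa\hat f_e\ell_e'(\hat f_e)$. By (7), $\hat f$ is within $\Lambda\delta^{1/(p+1)}$ of $f^\kappa$ on the nonconstant edges. A bound of the same form holds for $|\hat\tau_e-\tau_e^\kappa|$. Since $L=\Psi_\kappa+(1-\kappa)W$, the pair $(\hat f,\hat\tau)$ provides the required estimates.

Any Nash flow for $\hat\tau$ minimizes $\Phi(h)+\sum_e\tau^\kappa_eh_e$ to within $\Lambda\delta^{1/(p+1)}$. By (7), it is within $\Lambda\delta^{1/(p+1)^2}$ of $f^\kappa$ on the nonconstant edges. Only these edges contribute to $W$ and $T$. An error bound of the same form therefore holds for $W$ and $T$, hence for $\Phi$, and hence for $L$. It suffices to take $\log(1/\delta)$ polynomially large. ■

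# B Proof of Lemma 6.2

Let $\sigma_0=1$, $\sigma_{k+1}=1+\sigma_k/2$, and $I_k=[\sigma_k,\sigma_{k+1}]$. These intervals cover $[1,2)$, and $2\sigma-2\le\sigma_k$ for $\sigma\in I_k$. We use the following form of Grönwall's inequality. If $\varphi$ is absolutely continuous on $I_k$, $\varphi(\sigma_k)=0$, and $\varphi'\ge C\varphi$ almost everywhere for a continuous function $C\ge0$, then $\varphi\ge0$. Consequently $\varphi$ is also nondecreasing.

*Proof of Lemma 6.2:* By its recursive definition, $\gamma$ is continuous on $[0,2)$, continuously differentiable on $[1,2)$, and smooth inside each $I_k$. Differentiating $K_\gamma=1$ twice gives
$$\mu\gamma'(\sigma)=(1-\theta)\bigl[\gamma(\sigma)-\gamma(2\sigma-2)\bigr],\qquad \mu\gamma''(\sigma)=2(1-\theta)\bigl[\gamma'(\sigma)-\gamma'(2\sigma-2)\bigr].$$
In particular, the slope passes from $1$ to $1-\theta$ at $\sigma=1$.

Suppose that $\gamma$ is nondecreasing and concave on $[0,\sigma_k]$, and let $\zeta$ be its right derivative at $\sigma_k$. Inside $I_k$ we then have
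$$\mu\gamma'\ge(1-\theta)\bigl(\gamma-\gamma(\sigma_k)\bigr),\qquad \mu\gamma''\le2(1-\theta)(\gamma'-\zeta).$$
Grönwall's inequality, applied to $\gamma-\gamma(\sigma_k)$ and to $\zeta-\gamma'$, extends both properties to $[0,\sigma_{k+1}]$. By induction they hold on $[0,2)$. All slopes lie in $[0,1]$, so $\gamma$ extends continuously to $2$. This proves (a).

For (b), let $G(\sigma)=\int_0^\sigma(c-J\gamma)$ and $Z=G/\mu$. On $[0,1]$, the function $Z$ is nonnegative and nondecreasing. Suppose that this is so on $[0,\sigma_k]$. Almost everywhere on $I_k$, the hypothesis $K_c\ge J$ gives $\mu G'(\sigma)\ge-\frac{1-\theta}2G(2\sigma-2)$. Since $\mu'=-(1-\theta)$ and $\mu(2\sigma-2)\le2\mu(\sigma)$,
$$Z'(\sigma)\ \ge\ \frac{1-\theta}{\mu(\sigma)}\Bigl[Z(\sigma)-\frac{\mu(2\sigma-2)}{2\mu(\sigma)}\,Z(2\sigma-2)\Bigr]\ \ge\ \frac{1-\theta}{\mu(\sigma)}\bigl[Z(\sigma)-Z(\sigma_k)\bigr].$$
By Grönwall's inequality, $Z$ is nondecreasing on $I_k$ as well. Hence $G\ge0$ on $[0,2)$, and by continuity $G(2)\ge0$. ■
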